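# Dominating the Sample Minimum-Variance Portfolio in Both Mean and Variance under Normal Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The shrinkage estimators of Frahm and Memmel (2010) reduce the expected out-of-sample variance of the sample minimum-variance portfolio, but they lose expected return in some markets. We show that this loss can be avoided. For i.i.d. normal returns, $d\ge4$ assets and $n\ge d+2$ observations, we construct an estimator which, for every mean vector and covariance matrix, has a strictly smaller expected out-of-sample variance and no smaller expected return. Its expected return is strictly larger unless all assets have the same mean. As in Frahm and Memmel (2010), variance is measured given the chosen weights. No estimator based only on demeaned returns has this property, and under equal means the attainable gain is worth at most one observation. Nevertheless, if $n/d\to q\in(1,\infty)$, exact dominance is compatible with a non-vanishing reduction of variance. We compute this reduction for convergent sequences of markets in which the efficient frontier has a positive limiting slope.

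**JEL classification:** C13, G11.

**Keywords:** Estimation risk, Mean-variance dominance, Minimum-variance portfolio, Random regressors, Shrinkage estimator.

## 1 Motivation

Markowitz (1952) calls a portfolio inefficient if another one offers less variance without offering less expected return. Since expected returns are hard to estimate (Merton, 1980), many investors settle for the minimum-variance portfolio (MVP), which does not depend on them. The true MVP is efficient. The investor, however, holds an estimate of it, traditionally the MVP of the sample covariance matrix.

Frahm and Memmel (2010) prove that shrinking this estimate towards a reference portfolio lowers the expected out-of-sample variance in every normal market. The regression form of this result goes back to Baranchik (1973). Bodnar et al. (2018) derive the shrinkage weight which is optimal in large asset universes, and Bodnar et al. (2021) confirm that it improves asymptotically on that of Frahm and Memmel. Other remedies are short-selling constraints (Jagannathan and Ma, 2003) and shrinkage of the covariance matrix (Ledoit and Wolf, 2003, 2017).

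These methods bias the weights, and the bias changes the expected return. Hence they do not show that the traditional estimator is inefficient in the sense of Markowitz. A second group of methods combines the sample MVP or the naive portfolio with a sample efficient portfolio (Kan and Zhou, 2007; Tu and Zhou, 2011; Kan et al., 2022). These take the expected return into account, but they trade it against variance at a given level of risk aversion.

We ask whether a single estimator can have less variance and no less expected return than the traditional one in every market. We are not aware of an earlier treatment of this question. For i.i.d. normal returns, $d\ge4$ and $n\ge d+2$, the answer has three parts:

- (i) it is impossible without the sample means,
- (ii) it is possible with them, and
- (iii) the gain need not vanish in large asset universes.

**ad i.** An estimator which never loses expected return must be unbiased whenever all assets have the same mean (Theorem 1). This excludes every method of the first group, and any other method which uses only demeaned returns.

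**ad ii.** We add two zero-cost positions to the traditional estimate. The first has mean zero under equal expected returns, yet it is negatively correlated with the estimation error in every market. The second earns a positive expected return whenever the means differ, and it is almost uncorrelated with the estimation error. A suitable combination dominates in both criteria (Theorem 4).

The first position is related to results of Shaffer (1991) and Spiess (2017). They show that unbiased estimators can beat least squares if something is known about the distribution of the regressors; see also Brown (1990) on gains from averaging over random regressors. In our problem both the mean and the covariance matrix of the regressors are unknown.

**ad iii.** Theorem 6 gives exactly dominating estimators with an explicit limiting loss, provided the efficient frontier keeps a positive slope. If the reference portfolio earns at least as much as the MVP, this limit is no larger than that of Bodnar et al. (2018).

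## 2 Preliminaries

### 2.1 Notation and Assumptions

Let $R_1,\dots,R_n$ be the observed return vectors of $d\ge2$ assets. We use the following assumptions:

- **A1.** The $R_t$ are independent and $\mathcal N_d(\mu,\Sigma)$-distributed, with unknown $\mu$ and unknown positive-definite $\Sigma$.
- **A2.** $n\ge d+2$.
- **A3.** $d\ge4$.

A pair $(\mu,\Sigma)$ is called a *market*. An *estimator* is a measurable function $\hat w$ of the returns with $\mathbf 1'\hat w=1$. The MVP is $w=\Sigma^{-1}\mathbf 1/(\mathbf 1'\Sigma^{-1}\mathbf 1)$ and its variance is $\sigma^2$. The *relative loss* of $\hat w$ is $\tau(\hat w)=\hat w'\Sigma\hat w/\sigma^2-1$. The traditional estimator $\hat w_T$ is the MVP of $\hat\Sigma=n^{-1}\sum_t(R_t-\bar R)(R_t-\bar R)'$.

We fix a non-stochastic reference portfolio $w_R$, for instance $\mathbf 1/d$. With $\Delta=[\mathbf 1\ \ {-I_{d-1}}]$ and $\Omega=\Delta\Sigma\Delta'$, define
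$$\tau_R=\tau(w_R),\qquad \Lambda=1+\tau_R,\qquad \psi^2=\mu'\Delta'\Omega^{-1}\Delta\mu,\qquad \delta=(w-w_R)'\mu/\sigma .$$
Here $\psi\ge0$ is the slope of the asymptote of the efficient frontier. It vanishes if and only if all expected returns are equal.

Put $p=d-1$ and $m=n-1$. Define $\theta,Y\in\mathbb R^p$ by $w=w_R+\Delta'\theta$ and $\hat w_T=w_R+\Delta'Y$, and let
$$W=n\Delta\hat\Sigma\Delta',\qquad s=n\,\hat w_T'\hat\Sigma\hat w_T,\qquad M=\sqrt n\,\Delta\bar R .$$
Then $Y$ is the least-squares slope and $s$ the residual sum of squares in the regression of $-w_R'R_t$ on $\Delta R_t$ and a constant. This gives the following known result.

**Lemma 1 (Kempf and Memmel, 2006; Frahm and Memmel, 2010)**

*Under A1 and A2, the quantities $(W,Y)$, $s$ and $M$ are independent, and*
$$W\sim W_p(\Omega,m),\quad Y\mid W\sim\mathcal N_p(\theta,\sigma^2W^{-1}),\quad s\sim\sigma^2\chi^2_{n-d},\quad M\sim\mathcal N_p(\sqrt n\,\Delta\mu,\Omega).$$
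*In particular, $E\hat w_T=w$ and $E\tau(\hat w_T)=(d-1)/(n-d-1)$.*

Let $W_-,Y_-,s_-$ be the same statistics computed from the first $n-1$ observations, and let $Z=\sqrt{n/(n-1)}\,\Delta(R_n-\bar R)$. By Helmert's transformation, $W=W_-+ZZ'$ and $Z\sim\mathcal N_p(0,\Omega)$. Moreover, $(W_-,Y_-,s_-)$, $Z$ and $M$ are independent.

Every estimator can be written as $\hat w_T+\Delta'g$, and we call $g$ a *position*. All positions constructed below transform like $Y$ under linear transformations of the regressors and rescaling of the response. We may therefore analyze them in the *standard form* $\Omega=I_p$, $\sigma=1$. With $U=Y-\theta$ and $\eta=EM$, we then have $\|\theta\|^2=\tau_R$, $\|\eta\|^2=n\psi^2$, $\eta'\theta=\sqrt n\,\delta$ and
$$\tau(\hat w_T+\Delta'g)=\|U+g\|^2,\qquad \frac{E(\hat w_T+\Delta'g)'\mu-w'\mu}{\sigma}=\frac{\eta'Eg}{\sqrt n}. \tag{1}$$

We write $\eta_*=\min\{\|\eta\|,\|\eta\|^2\}$. The symbol $E_0$ denotes expectation with the same $\Sigma$ but $\eta=0$, and $\preceq$ is the Loewner order. Finally, $x\lesssim y$ means $x\le Cy$ for some $C$ which depends only on $n$ and $d$. For $d\ge7$ it also means that $C\le n^A$ with an absolute constant $A$.

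### 2.2 Out-of-Sample Mean and Variance

We say that $\hat w$ *mean-variance dominates* $\hat w_T$ if, in every market,
$$E(\hat w'\Sigma\hat w)<E(\hat w_T'\Sigma\hat w_T)\qquad\text{and}\qquad E(\hat w'\mu)\ge E(\hat w_T'\mu)=w'\mu .$$
The first inequality is the criterion of Frahm and Memmel (2010). Like them, we omit the "between" part $\mu'\mathrm{Var}(\hat w)\mu$ of the unconditional variance. Together, the two inequalities give a higher expected out-of-sample utility in the sense of Kan and Zhou (2007) at every positive level of risk aversion.

The estimators of Frahm and Memmel violate the second inequality. For both of them, Theorem 1 in Judge and Bock (1978, p. 321) yields $E\hat w=w+\bar\kappa(w_R-w)$ with some $\bar\kappa>0$. They therefore lose expected return whenever $\delta>0$. The next theorem shows that a different shrinkage weight of the same kind cannot repair this.

**Theorem 1**

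*Assume A1 and A2. Suppose that $E\tau(\hat w)<\infty$ and $E(\hat w'\mu)\ge w'\mu$ in every market.*

*(a) In every market with $\psi=0$, it holds that $E\hat w=w$ and $E\tau(\hat w)\ge(d-1)/(n-d)$.*

*(b) If $\hat w$ depends only on $R_1-\bar R,\dots,R_n-\bar R$, then $E\tau(\hat w)\ge E\tau(\hat w_T)$ in every market. Equality requires $\hat w=\hat w_T$ almost surely.*

Proof: See the appendix.

The bound in (a) is the expected relative loss of the traditional estimator with $n+1$ observations.

### 2.3 Two Zero-Cost Positions

Define
$$T=M'W^{-1}M,\qquad v=\frac{W^{-1}M}{\sqrt T},\qquad z=\frac{M'Y}{\sqrt T},\qquad X=Y-zv,\qquad Q=X'WX .$$
The position $v$ moves the investor up the sample efficient frontier. The position $X$ has zero sample mean return, and $Y'WY=Q+z^2$.

For $d\ge7$, our first position is
$$f=-\Big(\frac T{1+T}-\frac pn\Big)\frac sQ\,Y. \tag{2}$$
It shrinks towards $w_R$ if the sample means are more dispersed than expected under $\psi=0$, and it moves away from $w_R$ otherwise. This helps even if $\psi=0$, because a large $T$ also indicates that $W$ is small in one direction and hence that $Y$ is inaccurate.

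For $d\in\{4,5,6\}$ the position (2) has infinite variance. We then use
$$f=-\{K(Z)-K(M)\}\frac{s_-}{Y_-'W_-Y_-}\,Y_-,\qquad K(x)=\lambda^{p/2}\exp(-\lambda x'W_-^{-1}x/2). \tag{3}$$

**Theorem 2**

*Assume A1 to A3. If $d\le6$, fix a sufficiently large $\lambda=\lambda(n,d)$. Then $E_0f=0$, and every market in standard form satisfies*
$$-E(U'f)\gtrsim 1/\Lambda,\qquad E\|f\|^2\lesssim1/\Lambda .$$

Proof: See the appendix.

For $0<\varepsilon\le1$, our second position is
$$h=s\Big\{\frac{v}{(Q+\varepsilon z^2)^{1/2}}-\frac1{n-d-1}\cdot\frac{zX}{(Q+\varepsilon z^2)^{3/2}}\Big\}. \tag{4}$$
The first term earns expected return. The second cancels the covariance of the first with $U$ as $\varepsilon\to0$. The number $\varepsilon$ serves to keep the variance finite in low dimensions.

**Theorem 3**

*Assume A1 to A3. There is an $\varepsilon_0\gtrsim1$ such that, for $0<\varepsilon\le\varepsilon_0$, every market in standard form satisfies*
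$$|E(U'h)|\lesssim\frac{\sqrt\varepsilon}{\Lambda},\qquad E\|h\|^2\lesssim\frac1{\varepsilon^2\Lambda},\qquad \eta'Eh\gtrsim\frac{\eta_*}{\sqrt\Lambda}.$$
*The implied constants do not depend on $\varepsilon$.*

Proof: See the appendix.

## 3 The Dominant Estimators

### 3.1 Small-Sample Properties

A sufficiently large multiple of $h$ makes up for any expected return lost by $f$. If $\varepsilon$ is small, it does so without undoing the first-order reduction of variance. This leads to our main result.

**Theorem 4**

*Assume A1 to A3. There are positive numbers $c_1,c_2,\varepsilon,c$, depending only on $n$ and $d$, such that*
$$\hat w_D=\hat w_T+c_1\Delta'(f+c_2h)$$
*satisfies, in every market,*
$$E\tau(\hat w_D)\le\frac{d-1}{n-d-1}-\frac c{1+\tau_R},\qquad E(\hat w_D'\mu)\ge w'\mu+c\,\sigma\,\frac{\min\{\psi,\psi^2\}}{\sqrt{1+\tau_R}} .$$
*In particular, $\hat w_D$ mean-variance dominates $\hat w_T$. For $d\ge7$ one can take $c\ge n^{-A}$ with an absolute constant $A$.*

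Proof: See the appendix.

The estimator contains no unknown quantity, and no bound on $\mu$ or $\Sigma$ is required. We have not optimized the constants, and the gain guaranteed by this theorem is small. Larger gains are the subject of Section 3.2.

Call an estimator *shift invariant* if it is unchanged when the same number is added to all returns. All estimators constructed here are shift invariant. Within this class, and for $n\ge d+4$, assumption A3 cannot be dropped. This is a version of the classical admissibility result for dimensions one and two (Stein, 1956; James and Stein, 1961).

**Theorem 5**

*Assume A1, $d\in\{2,3\}$ and $n\ge d+4$. If $\hat w$ is shift invariant and $E\tau(\hat w)\le E\tau(\hat w_T)$ in every market, then $\hat w=\hat w_T$ almost surely.*

Proof: See the appendix.

### 3.2 Large-Sample Properties

Now let $n/d\to q\in(1,\infty)$, so that the relative loss of $\hat w_T$ tends to $\gamma=1/(q-1)$. For $\psi>0$ define
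$$\Psi=\frac{(q-1)\psi^2}{1+q\psi^2},\qquad
\tau^*=\begin{cases}\tau_R-\Psi\,\delta^2/\psi^2,&\delta\le0,\\[2pt] \tau_R+(\Psi^{-1}-2)\,\delta^2/\psi^2,&\delta>0,\end{cases}\qquad
L^*=\frac{\tau^*}{1+(q-1)\tau^*}.$$
Since $\delta^2\le\tau_R\psi^2$ and $0<\Psi<1$, we have $\tau^*\ge0$ and $L^*<\gamma$.

**Theorem 6**

*Let $d=d_n$ with $n/d_n\to q\in(1,\infty)$, and assume A1 to A3 for each $n$. There is a sequence of estimators $\hat w_L$ with the following properties.*

*(a) For each $n$, $\hat w_L$ mean-variance dominates $\hat w_T$.*

*(b) Along every sequence of markets in which $(\tau_R,\psi,\delta)$ converges to a finite limit with $\psi>0$,*
$$E\,|\tau(\hat w_L)-L^*|\longrightarrow0,$$
*where $L^*$ is evaluated at that limit.*

Proof: See the appendix.

Formula (13) in the proof shows that $L^*$ is the smallest limiting loss among combinations of $\hat w_T$, $w_R$ and the sample frontier direction with fixed coefficients which lose no expected return in the limit. Relative to this benchmark, exact dominance costs nothing asymptotically.

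The limiting loss of the estimator of Bodnar et al. (2018) is $\tau_R/\{1+(q-1)\tau_R\}$. Our limit is no larger if $\delta\le0$ or $\Psi\ge1/2$, and it is strictly smaller if $\delta<0$. In the remaining case, the difference is the price of keeping the expected return.

For example, let $q=2$, $\tau_R=25\%$ and $\psi=0.3$. The limiting loss is $100\%$ for the traditional estimator and $22.2\%$ for the estimators of Frahm and Memmel. If $\delta=0$, then $L^*=20\%$. If $\delta=0.03$, their estimators give up an expected return of $0.02\,\sigma$ per period. By contrast, $\hat w_L$ gives up nothing and attains $L^*=26.5\%$.

The condition $\psi>0$ cannot be removed, since Theorem 1 permits no asymptotic gain in markets with $\psi=0$.

## 4 Conclusion

For i.i.d. normal returns, $d\ge4$ and $n\ge d+2$, the traditional MVP estimator can be improved in expected out-of-sample variance and expected return at the same time. The sample means, which the MVP approach usually discards, are indispensable for this purpose. The gain is worth at most one observation under equal means, but it can be of first order in large asset universes with unequal means. We leave open the choice of good constants in small samples and the corresponding problem for the unconditional variance.

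## Appendix

Lemmas 2 to 4 are stated in standard form and under A1 to A3.

### Lemma 2

*It holds that*
$$E\,\frac{(1+\operatorname{tr}W)\operatorname{tr}W^{-1}}{1+\theta'W\theta}\lesssim\frac1\Lambda,\qquad E\,\frac{\operatorname{tr}W^{-1}}{Y'WY}\lesssim\frac1\Lambda .$$

Proof: After a rotation, $\theta'W\theta=\tau_RW_{11}$, so that $(1+\theta'W\theta)^{-1}\le(1+W_{11}^{-1})/\Lambda$. Partitioning $W$ gives
$$E(\operatorname{tr}W^{-1}\mid W_{11})=W_{11}^{-1}+\frac{p-1}{m-p-1}\,(1+W_{11}^{-1}).$$
Since $W_{11}\sim\chi^2_m$ with $m\ge5$, it follows that $E\{(1+W_{11}^{-1})\operatorname{tr}W^{-1}\}\lesssim1$. The variable $\operatorname{tr}W\sim\chi^2_{mp}$ is independent of $W/\operatorname{tr}W$. By homogeneity, inserting the factor $\operatorname{tr}W$ therefore multiplies this expectation by at most $mp$.

For the second bound, let $J$ be Poisson with mean $\theta'W\theta/2$, given $W$. Conditionally on $W$,
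$$E\frac1{Y'WY}=E\frac1{p-2+2J}\le E\frac1{1+J}\le\frac3{1+\theta'W\theta}.\qquad\text{Q.E.D.}$$

### Lemma 3

*Let $g$ be a function of $M$ and the demeaned returns, with $E_0g=0$. If $\|\eta\|\le1$, then $\|Eg\|^2\le2\|\eta\|^2E_0\|g\|^2$.*

Proof: The likelihood ratio $\mathcal R=\exp(\eta'M-\|\eta\|^2/2)$ satisfies $Eg=E_0\{g(\mathcal R-1)\}$ and $E_0(\mathcal R-1)^2=e^{\|\eta\|^2}-1\le2\|\eta\|^2$. Apply the Cauchy–Schwarz inequality. Q.E.D.

### Conditioning on the Sample Means

Put $r=p-1\ge2$ and $\nu=m-r=n-d+1\ge3$. Given $M$, define
$$\rho=\|M\|,\qquad u=M/\rho,\qquad a=u'\theta,\qquad\vartheta=\theta-au,\qquad b=1+a^2 ,$$
so that $b+\|\vartheta\|^2=\Lambda$.

Partition $W$ along $u^\perp\oplus\mathbb Ru$. Let $V\sim W_r(I_r,m)$ be the block on $u^\perp$, let $B=V^{-1}W_{\perp u}\in u^\perp$, and let $\omega\sim\chi^2_\nu$ be the Schur complement of $V$. Then $T=\rho^2/\omega$, $v=(u-B)/\sqrt\omega$ and $W^{-1}=(V^{-1}\oplus0)+vv'$. Consequently,
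$$U=U_0+\xi v,\qquad z=a\sqrt\omega+\xi,\qquad X=\vartheta+U_0+aB,\qquad Q=X'VX .$$
Here $\xi\sim\mathcal N(0,1)$. Given $V$, the vectors $U_0$ and $B$ are independent and $\mathcal N_r(0,V^{-1})$-distributed. Moreover, $(V,U_0,B)$, $\omega$, $\xi$ and $s$ are independent.

For $t>0$ write $E_t(\cdot)=E(e^{-tQ/2}\,\cdot\mid M,\omega,\xi)$ and
$$\ell_0=\frac{(1+tb)^{\nu/2}}{(1+t\Lambda)^{m/2}},\qquad \ell_1=\frac{\ell_0}{1+tb},\qquad \ell_2=(1+t\Lambda)\ell_1 .$$
From $b\le\Lambda$ and $\nu\ge3$ we obtain
$$e^{-mt\Lambda/2}\le\ell_0\le\ell_2\le(1+t\Lambda)^{-r/2},\qquad \ell_1\le(t\Lambda)^{-2},\qquad \frac{\ell_2}{\sqrt{1+tb}}\le(t\Lambda)^{-3/2}. \tag{5}$$

### Lemma 4

*Let $G=(r\ell_2+2t\,\partial_t\ell_2)/(\nu-1)$ and $S=E_t\|u-B\|^2$. Then*
$$E_t1=\ell_0,\qquad E_tX=\ell_1\vartheta,\qquad E_tB=-at\ell_1\vartheta,$$
$$E_t(U'X)=\Big(1-\frac{a\xi}{\sqrt\omega}\Big)G,\qquad E_t(U'v)=\frac{atG}{\sqrt\omega}+\frac{\xi S}\omega. \tag{6}$$
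*Furthermore, $E_t\operatorname{tr}V^{-1}\le n\ell_2$, $\ |G|\le n\ell_2/(1+tb)$ and $\ell_0\le S\le n\ell_2$.*

Proof: Put $y=1/(1+tb)$. Since $X\mid V\sim\mathcal N_r(\vartheta,bV^{-1})$,
$$E(e^{-tQ/2}\mid V)=y^{r/2}\exp(-ty\,\vartheta'V\vartheta/2).$$
Integration over $V$ gives $\ell_0$, because $1+ty\|\vartheta\|^2=y(1+t\Lambda)$. Under the probability measure $E_t/\ell_0$,
$$V\sim W_r\big((I_r+ty\,\vartheta\vartheta')^{-1},m\big),\qquad X\mid V\sim\mathcal N_r(y\vartheta,\,by\,V^{-1}).$$
Hence $E_tX=\ell_1\vartheta$ and $E_t\operatorname{tr}V^{-1}=\{(r-1)\ell_0+\ell_2\}/(\nu-1)$.

Given $(X,V)$, the means of $U_0$ and $B$ are $(X-\vartheta)/b$ and $a(X-\vartheta)/b$. Thus
$$E_t(U_0'X)=y\{E_t\operatorname{tr}V^{-1}-(\ell_2-\ell_0)\}=\frac{y\{(m-2)\ell_0-(\nu-2)\ell_2\}}{\nu-1}=G$$
and $E_t(B'X)=aG$. The last equality in the display follows by differentiating $\ell_2$.

Gaussian integration by parts in $B$ yields
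$$E_tB=-at\,E_tX,\qquad E_t(U_0'B)=-atG,\qquad S=\ell_0+E_t\operatorname{tr}V^{-1}-a^2tG .$$
Substituting $U=U_0+\xi(u-B)/\sqrt\omega$ gives (6). The bounds follow from $|G|\le(m-2)y\ell_2/2$, $a^2ty\le1$ and $\|u-B\|\ge1$. Q.E.D.

### Proof of Theorem 1

Fix $\Sigma$. The bias $\beta(\mu)=E\hat w-w$ is continuous in $\mu$, because the model is an exponential family in which $\hat w$ is always integrable. It satisfies $\mathbf 1'\beta=0$. For $\mu=\mu_0\mathbf 1+tx$ the hypothesis therefore reads $t\,x'\beta(\mu)\ge0$. Letting $t\to0$ from both sides gives $x'\beta(\mu_0\mathbf 1)=0$ for every $x$. Thus $\hat w$ is unbiased whenever $\psi=0$.

Now fix $\mu=\mu_0\mathbf 1$ and let $\Sigma$ vary. The statistic $\sum_t(R_t-\mu)(R_t-\mu)'\sim W_d(\Sigma,n)$ is complete and sufficient. By Lemma 1 with $n+1$ in place of $n$, its MVP is unbiased and has expected relative loss $(d-1)/(n-d)$. The Lehmann–Scheffé theorem proves (a).

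In (b), the distribution of $\hat w$ does not depend on $\mu$, so $\hat w$ is unbiased in every market. The matrix $\hat\Sigma$ is complete and sufficient for the demeaned returns. Hence $E(\hat w\mid\hat\Sigma)=\hat w_T$, and the claim follows from strict convexity of the loss. Q.E.D.

### Proof of Theorem 2

**The case $d\ge7$.** Here $r\ge5$. Put $\phi=T/(1+T)-p/n$. We use $Q^{-1}=\frac12\int_0^\infty e^{-tQ/2}dt$ and $Q^{-2}=\frac14\int_0^\infty te^{-tQ/2}dt$.

We have $\|Y\|^2\le2Q\operatorname{tr}V^{-1}+2z^2\|u-B\|^2/\omega$ and $E(z^2/\omega\mid M)\le\Lambda$. Lemma 4 and (5) therefore give
$$E(\|Y\|^2/Q^2\mid M)\le n\int_0^\infty(1+t\Lambda)\ell_2\,dt\le2n/\Lambda .$$
As $|\phi|\le1$, it follows that $E\|f\|^2\lesssim1/\Lambda$.

The vector $E(Y/Q\mid M,\omega)=E[\{X+a(u-B)\}/Q\mid M]$ depends only on $u$. If $\eta=0$, then $T/(1+T)\sim\mathrm{Beta}(p/2,\nu/2)$ is independent of $u$ and has mean $p/(p+\nu)=p/n$. Thus $E_0f=0$.

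By (6), the average of $E_t(U'Y)$ over $\xi$ is $(1+a^2t)G+S/\omega$. Integrating over $t$, by parts in the first term, gives $E(U'Y/Q\mid M,\omega)=\Gamma_0+\Gamma_1/\omega$ with
$$\Gamma_0=\frac1{2(\nu-1)}\int_0^\infty\{r-2+(r-4)a^2t\}\,\ell_2\,dt\ge0,\qquad \Gamma_1=\frac12\int_0^\infty S\,dt\ge\frac1{m\Lambda}.$$
Both quantities depend on $M$ only through the line which it spans.

Given this line, $\rho$ has a density proportional to $\rho^{p-1}e^{-\rho^2/2}\cosh(\rho\,\eta'u)$. Hence the law of $\rho^2$ is a mixture of the laws $\chi^2_{p+2j}$, $j\ge0$. Under the $j$th component,
$$E\phi=\frac{p+2j}{n+2j}-\frac pn\ge0,\qquad E\frac\phi\omega=\frac1{\nu-2}\Big(\frac{p+2j}{n+2j-2}-\frac pn\Big)\ge n^{-3}.$$
Therefore $-E(U'f)\ge(n-d)/(n^3m\Lambda)$.

**The case $d\le6$.** If $\eta=0$, then $Z$ and $M$ have the same distribution and are independent of $(W_-,Y_-,s_-)$. Thus $E_0f=0$, once integrability is established.

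Gaussian integration gives
$$E\{K(M)\mid W_-\}=|W_-|^{1/2}\,|I+W_-/\lambda|^{-1/2}\exp\{-\eta'(I+W_-/\lambda)^{-1}\eta/2\}, \tag{7}$$
and the same formula with $\eta=0$ holds for $K(Z)$. Weighting by $|W_-|^{1/2}$ turns the law $W_p(I,m-1)$ of $W_-$ into a constant multiple of $W_p(I,m)$. We write $\tilde E$ for expectation under the latter law. Since $K^2\le\lambda^{p/2}K$ and $\|Y_-\|^2\le Y_-'W_-Y_-\operatorname{tr}W_-^{-1}$, Lemma 2 yields $E\|f\|^2\lesssim1/\Lambda$ for fixed $\lambda$.

Let $\zeta=\theta'W_-\theta$ and $\varphi(\zeta)=E(p+2J)^{-1}$, where $J$ is Poisson with mean $\zeta/2$. Then $E\{Y_-/(Y_-'W_-Y_-)\mid W_-\}=\varphi(\zeta)\theta$. Moreover,
$$\frac1{p+\zeta}\le\varphi\le\frac3{1+\zeta},\qquad \zeta\varphi'=-E\frac{2J}{(p+2J)(p+2J-2)}\in[-\varphi,0].$$

For a symmetric matrix $C$, define
$$\mathcal L(C)=\operatorname{div}_\theta\{\varphi(\theta'W_-\theta)\,C\theta\}=\varphi\operatorname{tr}C+2\varphi'\,\theta'W_-C\theta .$$
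If $\pm C\preceq\alpha W_-^{-1}$, then $|\theta'W_-C\theta|\le\alpha\zeta\operatorname{tr}W_-^{-1}$, and so
$$|\mathcal L(C)|\le3\alpha\varphi\operatorname{tr}W_-^{-1}. \tag{8}$$

Given $(W_-,Z,M)$, the pair $(U,Y_-)$ is normal with cross-covariance $W^{-1}$ and is independent of $s_-$. Stein's identity therefore gives
$$-E(U'f)=(n-d-1)\,E\big(|W_-|^{1/2}\big)\,\tilde E\mathcal L(C),\qquad C=\frac{E[\{K(Z)-K(M)\}W^{-1}\mid W_-]}{|W_-|^{1/2}} .$$

We compare $C$ with
$$C_0=W_-^{-1}-e^{-\|\eta\|^2/2}P,\qquad P=E(W^{-1}\mid W_-)\prec W_-^{-1}.$$
Under the weight $K(Z)$, the vector $Z$ is centered normal with covariance $\preceq W_-/\lambda$. Since $0\preceq W_-^{-1}-W^{-1}\preceq W_-^{-1}ZZ'W_-^{-1}$, the weighted mean of $W^{-1}$ lies between $(1-1/\lambda)W_-^{-1}$ and $W_-^{-1}$.

In (7), the second factor differs from $1$ by at most $\operatorname{tr}W_-/\lambda$. The third differs from $e^{-\|\eta\|^2/2}$ by at most the same amount, because $e^{-x/(1+\alpha)}-e^{-x}\le\alpha$ for $x,\alpha\ge0$. Hence
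$$\pm(C-C_0)\preceq\lambda^{-1}(1+2\operatorname{tr}W_-)\,W_-^{-1}.$$
By (8) and Lemma 2, $|\tilde E\mathcal L(C-C_0)|\lesssim1/(\lambda\Lambda)$, with a constant independent of $\lambda$.

The vector field $\theta\mapsto\tilde E(\varphi C_0\theta)$ is orthogonally equivariant. It therefore equals $\tilde E(\varphi\,o'C_0o)\,\theta$, where $o$ is a unit vector with $\theta=\|\theta\|o$. Taking the divergence of this radial field gives
$$\tilde E\mathcal L(C_0)=\tilde E\{(p\varphi+2\zeta\varphi')\,o'C_0o\}\ge\frac{p-2}\Lambda\,\tilde E\,\frac{o'(W_-^{-1}-P)o}{p+o'W_-o}.$$
The last expectation is positive and depends only on $n$ and $d$. Choosing $\lambda$ large completes the proof. Q.E.D.

### Proof of Theorem 3

**Second moment.** We have $\|v\|^2\le\operatorname{tr}W^{-1}$, $\|X\|^2\le Q\operatorname{tr}W^{-1}$ and $Q+\varepsilon z^2\ge\varepsilon Y'WY$. Thus each of the two terms of $h$ has squared norm at most $\varepsilon^{-2}s^2\operatorname{tr}W^{-1}/(Y'WY)$, and Lemma 2 applies. This bound also justifies the use of Fubini's theorem in the representation
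$$h=\frac s{\sqrt{2\pi}}\int_0^\infty t^{-1/2}e^{-tQ/2}\,k\,\Big(v-\frac{tz}{\nu-2}X\Big)dt,\qquad k=e^{-\varepsilon tz^2/2}. \tag{9}$$

**Covariance.** All expectations in this step are conditional on $M$. We insert (6) into (9) and integrate by parts in $\xi$. This gives
$$E(U'h)=\frac{n-d}{\sqrt{2\pi}}\int_0^\infty t^{1/2}\Big\{-\varepsilon S\,E\frac{zk}\omega+\frac G{\nu-2}\,E\Big(kN-\frac{a\,\varepsilon tz^2k}{\sqrt\omega}\Big)\Big\}dt, \tag{10}$$
where $N=(\nu-1)a/\sqrt\omega-z$.

Since $S\le n/(t\Lambda)$ and $\int_0^\infty t^{-1/2}\varepsilon|z|k\,dt=\sqrt{2\pi\varepsilon}$, the first term of (10) contributes $\lesssim\sqrt\varepsilon/\Lambda$ in absolute value.

For the second term, note that $E\omega^{1/2}=(\nu-1)E\omega^{-1/2}$, so that $EN=0$. This is the reason for the coefficient $1/(n-d-1)$ in (4). Further, $EN^2\lesssim b$. Both $1-k$ and $\varepsilon tz^2k$ lie between $0$ and $\min\{1,\varepsilon tz^2\}$, so their $L^2$-norms are $\lesssim\min\{1,\varepsilon t\Lambda\}$. Hence the second expectation in (10) is $\lesssim\sqrt b\,\min\{1,\varepsilon t\Lambda\}$ in absolute value.

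Lemma 4 and (5) give $\sqrt{tb}\,|G|\le n(t\Lambda)^{-3/2}$. Finally,
$$\int_0^\infty(t\Lambda)^{-3/2}\min\{1,\varepsilon t\Lambda\}\,dt=4\sqrt\varepsilon/\Lambda. \tag{11}$$
This proves the first assertion.

**Expected return.** By Lemma 4,
$$E(h\mid M)=\frac{n-d}{\sqrt{2\pi}}\int_0^\infty t^{-1/2}\Big[\ell_0\,E\Big(\frac k{\sqrt\omega}\Big)u+t\ell_1\,E\Big\{k\Big(\frac a{\sqrt\omega}-\frac z{\nu-2}\Big)\Big\}\vartheta\Big]dt .$$
This is an odd function of $u$ alone. Replacing $k$ by $1$ turns it into $c_0H(u)$, where $c_0=(n-d)E\omega^{-1/2}/\sqrt{2\pi}\gtrsim1$ and
$$H(u)=\alpha u-\frac{a\beta}{\nu-2}\,\vartheta,\qquad\alpha=\int_0^\infty t^{-1/2}\ell_0\,dt,\qquad\beta=\int_0^\infty t^{1/2}\ell_1\,dt .$$
By (5), (11) and $\sqrt b\,\|\vartheta\|\le\Lambda$, the error of this replacement is $\lesssim\sqrt{\varepsilon/\Lambda}$, uniformly in $u$.

For fixed $\Lambda$, the functions $\alpha$ and $\beta$ of $a$ have three properties.

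1. By (5), $\alpha\ge\sqrt{2\pi/(m\Lambda)}$.
2. The function $\beta$ is nondecreasing in $a^2$, because $\ell_1$ is nondecreasing in $b$. Thus $\partial_a(a\beta)\ge0$.
3. The function $(1+tb)^{r/2}\ell_0$ is nonincreasing in $t$, which means that $-2\partial_t\ell_0\ge rb\,\ell_1$. Integration by parts gives $\alpha\ge rb\beta$.

On the unit sphere, the function $a=u'\theta$ has gradient $\vartheta$ and Laplacian $-ra$. The spherical divergence therefore satisfies
$$\operatorname{div}(a\beta\vartheta)=\partial_a(a\beta)\|\vartheta\|^2-ra^2\beta\ge-\alpha .$$

Put $x=\eta'u$, and let $du$ be the uniform probability measure on the sphere. Given $\rho$, the density of $u$ is proportional to $e^{\rho x}$. We use the oddness of $H$, integrate by parts on the sphere, and apply $\cosh y-1\le\frac12y\sinh y$. This yields
$$\int\eta'H\,e^{\rho x}du=\int\Big\{\alpha x\sinh(\rho x)+\frac{\operatorname{div}(a\beta\vartheta)}{\nu-2}\cdot\frac{\cosh(\rho x)-1}\rho\Big\}du\ge\frac12\int\alpha x\sinh(\rho x)\,du .$$

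The replacement error is odd as well, so its contribution is $\lesssim\sqrt{\varepsilon/\Lambda}\,\|\eta\|\int|\sinh(\rho x)|\,du$. Chebyshev's association inequality and $\int|x|\,du\ge\|\eta\|/p$ give
$$\|\eta\|\int|\sinh(\rho x)|\,du\le p\int x\sinh(\rho x)\,du .$$
Hence there is an $\varepsilon_0\gtrsim1$ such that $\eta'Eh\gtrsim E(\eta'u)/\sqrt\Lambda$ for all $\varepsilon\le\varepsilon_0$.

Let the first coordinate axis point along $\eta$. Then
$$E(\eta'u)=\|\eta\|\,E\Big\{\frac{|M_1|}{\|M\|}\tanh(\|\eta\|\,|M_1|)\Big\}\gtrsim\eta_*,$$
since the event $\{|M_1|\ge1,\ \sum_{i\ge2}M_i^2\le2p\}$ has probability at least $1/8$. Q.E.D.

### Proof of Theorem 4

Theorem 2 gives $|\eta'Ef|\lesssim\eta_*/\sqrt\Lambda$, by Lemma 3 if $\|\eta\|\le1$ and by the Cauchy–Schwarz inequality otherwise. The lower bound for $\eta'Eh$ in Theorem 3 does not depend on $\varepsilon$. We can therefore first choose $c_2$ with $1\le c_2\lesssim1$ such that $g=f+c_2h$ satisfies $\eta'Eg\gtrsim\eta_*/\sqrt\Lambda$ for all $\varepsilon\le\varepsilon_0$.

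Next, choose $\varepsilon\gtrsim1$ so small that $c_2|E(U'h)|\le-\frac12E(U'f)$ in every market. Then
$$E(U'g)\le-\frac{k_1}\Lambda,\qquad E\|g\|^2\le\frac{k_2}\Lambda$$
with constants $k_1\gtrsim1$ and $k_2\lesssim1$. For $c_1=k_1/k_2$ it follows that
$$E\|U+c_1g\|^2\le E\|U\|^2-\frac{k_1^2}{k_2\Lambda}.$$
The theorem follows from (1) and $\eta_*/\sqrt n\ge\min\{\psi,\psi^2\}$. Q.E.D.

### Proof of Theorem 5

Write $\hat w=\hat w_T+\Delta'g$. By shift invariance, $g$ is a function of $M$ and the demeaned returns. Consider the markets with $\mu=0$, $\Omega=I_p$, $\sigma=1$ and $\theta\in\mathbb R^p$. The score of these data with respect to $\theta$ is $WU$. Hence the smooth field $F(\theta)=E(W^{-1}g)$ satisfies $\operatorname{div}F=E(U'g)$.

Since $n\ge d+4$, the number $C=E\|W^{-1}\|^2$ is finite. The hypothesis gives
$$\|F\|^2\le C\,E\|g\|^2\le-2C\operatorname{div}F .$$
Let $I(\rho)$ be the integral of $\|F\|^2$ over the ball of radius $\rho$. The divergence theorem and the Cauchy–Schwarz inequality yield $I^2\le C'\rho^{p-1}I'$ for some constant $C'$. If $I$ were positive somewhere, integrating $I'/I^2$ would make $\rho^{1-p}$ integrable at infinity. This is false for $p\le2$. Thus $F=0$, and so $E\|g\|^2=0$. Q.E.D.

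### Proof of Theorem 6

**Step 1: Concentration.** We say that an event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $e^{-cn}$ for some $c>0$ and all large $n$, uniformly over any set of markets with bounded $\tau_R$ and $\psi$. We write $x\approx y$ if $|x-y|$ is below each fixed positive number w.o.p.

Let $U_-=Y_--\theta$ and $\tilde v=\sqrt{s_-/(1+\gamma)}\,W_-^{-1}M$. We estimate $\Theta=(\tau_R,\psi^2,\delta)$ by
$$\hat\Theta(M)=\Big(\frac{1+Y_-'W_-Y_-/s_-}{1+\gamma}-1,\ \ \frac{M'W_-^{-1}M}{1+\gamma}-\frac1q,\ \ \frac{M'Y_-}{\sqrt{(1+\gamma)s_-}}\Big).$$

As before, $W_-^{-1}M=\rho(u-B_-)/\omega_-$. Also, $Y_-'W_-Y_-+s_-\sim\Lambda\chi^2_{n-2}$. Normal and $\chi^2$ tail bounds give
$$\frac{s_-}n\approx\frac{\omega_-}n\approx\frac1{1+\gamma},\qquad\frac{\rho^2}n\approx\psi^2+\frac1q,\qquad\frac{\theta'M}{\sqrt n}\approx\delta,\qquad\frac{\eta'M}n\approx\psi^2 .$$
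Given $M$, the vectors $U_-$ and $B_-$ are spherically distributed in $\mathbb R^p$ and $u^\perp$, respectively. Their squared norms are ratios of $\chi^2$ variables and are $\approx\gamma$. Hence their inner products with $\theta$, $\eta/\sqrt n$ and $M/\sqrt n$ are $\approx0$.

By Davidson and Szarek (2001, Theorem II.13),
$$\Pr\{\lambda_{\min}(W_-)^{1/2}\le\sqrt{m-1}-\sqrt p-t\}\le e^{-t^2/2}.$$
Thus $\|W_-^{-1}\|=O(1/n)$ w.o.p. Given $(W_-,Z,M,s_-)$, the variable $U_-'\tilde v$ is centered normal with variance $\tilde v'W_-^{-1}\tilde v$. Likewise, $U-U_-$ is centered normal with the rank-one covariance $W_-^{-1}-W^{-1}$. So $U_-'\tilde v\approx0$ and $\|U-U_-\|\approx0$. We also obtain
$$\hat\Theta(M)\approx\Theta,\qquad\theta'\tilde v\approx\delta,\qquad\frac{\eta'\tilde v}{\sqrt n}\approx\psi^2,\qquad\|\tilde v\|^2\approx(1+\gamma)\Big(\psi^2+\frac1q\Big). \tag{12}$$

For $\psi>0$ the last expression equals $\psi^2/\Psi$. If $\psi$ is bounded away from zero and $\kappa,y$ are bounded, the position $g=\kappa(-Y_-+y\tilde v/\psi^2)$ therefore satisfies
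$$\|U+g\|^2\approx(1-\kappa)^2\gamma+\kappa^2\Big(\tau_R+\frac{y^2/\Psi-2y\delta}{\psi^2}\Big),\qquad\frac{\eta'g}{\sqrt n}\approx\kappa(y-\delta). \tag{13}$$
Subject to $y\ge\delta$, the bracket attains its minimum $\tau^*$ at $y=\max\{\Psi\delta,\delta\}$. The choice $\kappa=\gamma/(\gamma+\tau^*)$ then gives $L^*$.

**Step 2: A truncated and centered position.** Fix an integer $j\ge2$. Until Step 4, constants may depend on $j$ and $q$. Let $\mathcal K_j=[-j,j]\times[1/j,j]\times[-j,j]$. On $\{\psi^2>0\}$ define the continuous functions
$$\kappa(\Theta)=\frac\gamma{\gamma+\max\{\tau^*,0\}},\qquad y(\Theta)=\max\{\Psi\delta,\delta\}+\iota_j .$$
By compactness, we can choose $\iota_j>0$ so small that the first limit in (13) is within $1/j$ of $L^*$ and uniformly below $\gamma$ for all markets with $\Theta\in\mathcal K_{2j}$. The second limit is uniformly positive there.

If $\hat\Theta(M)\in\mathcal K_j$, let $\Phi(M)$ be the position $g$ with $\kappa$, $y$ and $\psi^2$ evaluated at $\hat\Theta(M)$. Otherwise let $\Phi(M)=0$. Define $\Phi(Z)$ by replacing $M$ with $Z$ throughout, and put
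$$g_j=\Phi(M)-\Phi(Z).$$
Then $E_0g_j=0$ holds exactly.

**Step 3: Bounds which are uniform over all markets.** Let $\mathcal B$ be the event that $\hat\Theta(Z)\in\mathcal K_j$, or $\|U+\Phi(M)\|>\|U\|$, or $\eta'\Phi(M)<0$. We claim that
$$\Pr(\mathcal B)\le e^{-cn}\Lambda^{-4}$$
for all large $n$ and all markets.

On $\mathcal B$, the first coordinate of $\hat\Theta$ is at most $j$, which means that $\Lambda\chi^2_{n-2}\le Cs_-$. With $l=\lfloor n/16\rfloor$, the Markov and Cauchy–Schwarz inequalities bound the probability of this event by $(4C/\Lambda)^l$. This proves the claim for $\Lambda\ge8C$.

Now let $\Lambda<8C$. Then $\hat\Theta(Z)\notin\mathcal K_j$ w.o.p., by (12) with $\psi=0$. For the remaining part of $\mathcal B$ there are three cases.

- If $\Theta\in\mathcal K_{2j}$, apply (12), (13) and $\|U\|^2\approx\gamma$.
- If $\Theta\notin\mathcal K_{2j}$ and $\psi^2\le2j$, then $\hat\Theta(M)\notin\mathcal K_j$ w.o.p. by (12).
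- If $\psi^2>2j$, the same holds uniformly in $\psi$, because $M'W_-^{-1}M$ is stochastically increasing in $\psi$.

This proves the claim.

If $\hat\Theta(M)\in\mathcal K_j$, the coefficients of $\Phi(M)$ are bounded and $\|\tilde v\|^2\le Cs_-\operatorname{tr}W_-^{-1}$. Hence $D=\|U\|+\|\Phi(M)\|+\|\Phi(Z)\|$ satisfies $ED^4\le Cn^2\Lambda^2$ for large $n$. By the Cauchy–Schwarz inequality, $E(D^2\mathbb 1_{\mathcal B})\le e^{-cn}/\Lambda$ with a smaller $c$. In particular,
$$E_0\|g_j\|^2\le4E\|\Phi(Z)\|^2\le4e^{-cn}/\Lambda .$$

Outside $\mathcal B$ we have $\|U+g_j\|\le\|U\|$ and $\eta'g_j\ge0$. Using Lemma 3 when $\|\eta\|\le1$, and decreasing $c$ once more, we obtain for large $n$ and all markets
$$E\|U+g_j\|^2\le E\|U\|^2+\frac{e^{-cn}}\Lambda,\qquad\eta'Eg_j\ge-\frac{e^{-cn}\eta_*}{\sqrt\Lambda}. \tag{14}$$

**Step 4: Exact dominance.** Let $g_D$ be the position of $\hat w_D$, and consider
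$$\bar g_j=(1-1/j)\,g_j+g_D/j .$$
For large $n$ we have $d\ge7$. By the proof of Theorem 4, $g_D$ lowers the expected loss by at least $n^{-A}/\Lambda$ and satisfies $\eta'Eg_D\ge n^{-A}\eta_*/\sqrt\Lambda$. These gains absorb the exponentially small errors in (14). By convexity of the loss, $\hat w_T+\Delta'\bar g_j$ mean-variance dominates $\hat w_T$ for all $n\ge n_j$, say.

If $\Theta\in\mathcal K_{j/2}$, then $\hat\Theta(M)\in\mathcal K_j$ and $\Phi(Z)=0$ w.o.p. After increasing $n_j$, formula (13) and the bound on $ED^4$ give
$$E\,\big|\|U+g_j\|^2-L^*(\Theta)\big|\le2/j$$
for these markets and all $n\ge n_j$. Both $E\|U+g_j\|^2$ and $E\|U+g_D\|^2$ are at most $\gamma+1$ for large $n$. Replacing $g_j$ by $\bar g_j$ therefore changes the loss by $O(1/j)$ in $L^1$, with a constant depending only on $q$.

Take the $n_j$ strictly increasing. Set $\hat w_L=\hat w_T+\Delta'\bar g_j$ for $n_j\le n<n_{j+1}$, and $\hat w_L=\hat w_D$ for $n<n_2$. This gives (a). Every sequence of markets in (b) eventually lies in $\mathcal K_{j/2}$, and $L^*$ is continuous. This gives (b). Q.E.D.

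## References

- Baranchik, A., 1973. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Annals of Statistics* 1, 312–321.
- Bodnar, T., Parolya, N., Schmid, W., 2018. Estimation of the global minimum variance portfolio in high dimensions. *European Journal of Operational Research* 266, 371–390.
- Bodnar, T., Parolya, N., Thorsén, E., 2021. Is the empirical out-of-sample variance an informative risk measure for the high-dimensional portfolios? arXiv:2111.12532.
- Brown, L., 1990. An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics* 18, 471–493.
- Davidson, K., Szarek, S., 2001. Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland, pp. 317–366.
- Frahm, G., Memmel, C., 2010. Dominating estimators for minimum-variance portfolios. *Journal of Econometrics* 159, 289–302.
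- Jagannathan, R., Ma, T., 2003. Risk reduction in large portfolios: why imposing the wrong constraints helps. *Journal of Finance* 58, 1651–1683.
- James, W., Stein, C., 1961. Estimation with quadratic loss. In: *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, pp. 361–379.
- Judge, G., Bock, M., 1978. *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*. North-Holland.
- Kan, R., Wang, X., Zhou, G., 2022. Optimal portfolio choice with estimation risk: no risk-free asset case. *Management Science* 68, 2047–2068.
- Kan, R., Zhou, G., 2007. Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis* 42, 621–656.
- Kempf, A., Memmel, C., 2006. Estimating the global minimum variance portfolio. *Schmalenbach Business Review* 58, 332–348.
- Ledoit, O., Wolf, M., 2003. Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. *Journal of Empirical Finance* 10, 603–621.
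- Ledoit, O., Wolf, M., 2017. Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Review of Financial Studies* 30, 4349–4388.
- Markowitz, H., 1952. Portfolio selection. *Journal of Finance* 7, 77–91.
- Merton, R., 1980. On estimating the expected return on the market: an exploratory investigation. *Journal of Financial Economics* 8, 323–361.
- Shaffer, J., 1991. The Gauss–Markov theorem and random regressors. *American Statistician* 45, 269–273.
- Spiess, J., 2017. Unbiased shrinkage estimation. arXiv:1708.06436.
- Stein, C., 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In: *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, pp. 197–206.
- Tu, J., Zhou, G., 2011. Markowitz meets Talmud: a combination of sophisticated and naive diversification strategies. *Journal of Financial Economics* 99, 204–215.
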